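\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,natbib,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{d_{TV}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\eps}{\varepsilon}
\newcommand{\robin}{\texttt{ROBIN}}
\newcommand{\WMHD}{\texttt{WMHD}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{A Short Proof of Near-Optimal Regret for Federated\\
Linear Contextual Bandits under User-level Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

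\begin{document}
\maketitle

\begin{abstract}
\citet{huang} showed that their algorithm \robin{} has nearly optimal regret for federated linear contextual bandits under user-level central differential privacy (CDP). We give short proofs of both halves of this result. For the upper bound, we compare each run of the algorithm with sums that depend only on the contexts, so scalar tail bounds suffice. For the lower bound, a two-point test that changes one client at a time replaces both the fingerprinting lemma and the reduction from regret to estimation. The same test handles local differential privacy (LDP). There it raises the regret blow-up factor for $M$ clients under $(\eps,\delta)$-LDP from $\min\{1/\eps,M\}$ to $\min\{1/\eps^2,M\}$, and it allows arbitrary interaction.
\end{abstract}

\section{Introduction}

In a federated bandit problem, $M$ clients act for $T$ rounds in environments that share an unknown parameter, and a server lets them pool what they learn. User-level differential privacy (DP) asks that the published messages reveal little about any one client, even though that client supplies $T$ observations.

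\citet{huang} determined the cost of this requirement for linear contextual bandits in dimension $d$, under a diversity condition and a margin condition with constant $C_0$. Their main result is that \robin{} has regret $\tilde O(\max\{1,\frac{d\log T}{M\eps^2}\}C_0d\log T)$, for a fixed diversity constant, and that the dependence on $M$ and $\eps$ cannot be improved.

Their proof has two main sources of difficulty. First, the clients' Gram matrices depend on the algorithm. The analysis therefore bounds their expectations and applies a matrix martingale inequality, once for the initialization and again for the later phases. Second, the lower bound goes through the estimation of a direction. This needs the reduction of \citet{he}, a fingerprinting lemma on the circle, a truncation argument for the fingerprinting statistic, and a separate non-private bound.

\begin{table}[t]
\caption{Results reproved here. Theorem numbers in the second column are those of \citet{huang}.}
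\label{tab}
\centering\small
\begin{tabular}{p{2.9cm}p{6.2cm}p{5.3cm}}
\toprule
Result & Original proof & This paper\\
\midrule
CDP upper bound & Theorem 3.3: expected Gram matrices of two policies, matrix Freedman inequality & Theorem~\ref{thm:upper}: one pathwise comparison, scalar tail bounds\\
\midrule
CDP lower bounds & Theorems 4.2 and 4.5: reduction to estimation, fingerprinting, truncation, non-private bound & Theorems~\ref{thm:memoryless} and~\ref{thm:cdp}: two-point test, Lemma~\ref{lem:one}\\
\midrule
LDP lower bounds & Theorem 5.3 and Corollary 5.5: reduction to estimation, two contraction theorems, coupling & Theorem~\ref{thm:ldp}: the same test and lemma, chain rule\\
\bottomrule
\end{tabular}
\end{table}

We remove both difficulties. Our contributions, summarized in Table~\ref{tab}, are as follows.

First, we analyze \robin{} through the rounds in which the best arm wins by a fixed amount. These rounds are determined by the contexts, and by themselves they give a well-conditioned Gram matrix. It then suffices to count the algorithm's mistakes on them. The initialization makes few, and the later phases make none.

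Second, we prove the CDP lower bounds on an instance where choosing an arm means comparing an unknown number with a random threshold. Regret on this instance is an integral of testing errors. Each other client adds only $O(\eps+\delta)$ times the testing power of its raw data, and the bound follows by summation.

Third, we show that under LDP these contributions add in Kullback--Leibler divergence. This proves the pure and approximate LDP bounds together and strengthens the latter.

No lemma of \citet{huang} is used. Apart from textbook facts, we rely only on the standard results stated in Appendix~\ref{app:aux}. A few conventions and side conditions appear in the original proofs but not in the printed statements, and we point them out as they arise.

\section{The Private Federated Bandits Framework}

\subsection{Notations}
We write $[M]=\{1,\dots,M\}$, and $e_1,\dots,e_d$ for the standard basis of $\Rb^d$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\succeq$ is the semidefinite order. Total variation distance and Kullback--Leibler divergence are $\TV$ and $\KL$. The symbols $O$ and $\Omega$ hide absolute constants, and $\tilde O$ also hides logarithms.

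\subsection{The Bandit Model}
In round $t$, client $i$ sees an independent context $c_{i,t}\sim\rho_i$ and picks an arm $a_{i,t}$ from a set of at least two arms. With $x_{i,t}=\phi(c_{i,t},a_{i,t})$, its reward is $r_{i,t}=x_{i,t}^\top\theta^*+\eta_{i,t}$. Here $\|\phi\|\le1$, $\|\theta^*\|\le1$, and the noises are independent $N(0,1)$ variables. Let $x^*_{i,t}$ be the feature vector of a best arm $a^*_{i,t}$. The \emph{loss} of the round is $(x^*_{i,t}-x_{i,t})^\top\theta^*$, and $\Reg(M,T)$ is the sum of all $MT$ losses.

In each round the server broadcasts a message $q_t$ computed from the uploads so far. Client $i$ chooses its arm from its context, a fresh random seed $\xi_{i,t}$, its own history and $q_{\le t}$. It then uploads a message computed from its history and $q_{\le t}$. The server and the upload channels may be randomized, independently of one another.

\subsection{User-level Differential Privacy}
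The \emph{record} $D_i$ of client $i$ lists, for every round, the context, the seed and the rewards of all arms. Records of different clients are independent. A client's history is a function of its record and the broadcasts.

A randomized map is $(\eps,\delta)$-DP if its output laws $\Pb,\Pb'$ on any two neighboring inputs satisfy $\Pb(S)\le e^\eps\Pb'(S)+\delta$ for all events $S$. Two tuples $(D_1,\dots,D_M)$ are neighbors if they differ in one record.

\begin{definition}[User-level CDP]\label{def:cdp}
A federated algorithm satisfies $(\eps,\delta)$-CDP if the map from the records to the broadcasts $q_{\le T}$ is $(\eps,\delta)$-DP.
\end{definition}

Records play the role of the extended histories to which \citet[Appendix E.1]{huang} apply the privacy constraint in their lower bounds. Their definition is phrased for histories fixed in advance, and our privacy proof covers that reading too. A lower bound, however, must let the arms respond to the broadcasts. Otherwise the server could announce a random string of $\lceil\log_2(1/\delta)\rceil$ arms and publish all data exactly when client $1$ plays that string. This is $(0,\delta)$-DP on fixed histories, yet it hides nothing when client $1$ complies.

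\section{Algorithm and Analysis for CDP}

\subsection{Additional Assumptions}
Let $\Delta_{i,t}=\inf_{a\ne a^*_{i,t}}(x^*_{i,t}-\phi(c_{i,t},a))^\top\theta^*$ be the \emph{gap} of a round.

\begin{assumption}[Diversity]\label{asm:div}
For every client, $\Eb[x^*_{i,t}x^{*\top}_{i,t}]\succeq\lambda_0I$, where $\lambda_0>0$.
\end{assumption}

\begin{assumption}[Margin]\label{asm:margin}
For every client and every $h>0$, $\Pb(\Delta_{i,t}\le h)\le C_0h$.
\end{assumption}

These are the assumptions of \citet{huang}. (Their margin event is printed with ``for all other arms'', but their proof uses the usual ``for some other arm'', as here.) Taking the trace gives $\lambda_0\le1/d$, and taking $h=2$ gives $C_0\ge1/2$.

\subsection{The \robin{} Algorithm}
Time is divided into $P=O(\log T)$ phases, where phase $p$ has $2^p$ rounds. Given $\beta\in(0,1)$, set
\[
\beta'=\frac{\beta}{16P},\qquad L=\log\frac{d(M+1)}{\beta'},\qquad c_1=\frac{4\sqrt{2dL}}{\lambda_0},\qquad b_p=\frac{c_1}{2^{p/2}}.
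\]
For a large absolute constant $K$, let $U$ be the least positive integer with
\begin{equation}\label{eq:U}
2^{U/2}\ge KC_0d(U+L)/\lambda_0^2 .
\end{equation}
Let the \emph{block} $B_U$ consist of the first $U$ phases, and let $B_p$ be phase $p$ for $p>U$. Thus $n_p:=|B_p|\ge2^p$.

\head{Initialization:} During $B_U$, each client runs LinUCB on its own (Lemma~\ref{lem:ucb}).

\head{Upload:} After each block $B_p$, client $i$ sends the least-squares estimate
\[
\tilde\theta_{i,p}=V_{i,p}^\dagger\sum_{t\in B_p}x_{i,t}r_{i,t},\qquad\text{where }V_{i,p}=\sum_{t\in B_p}x_{i,t}x_{i,t}^\top .
\]

\head{Aggregation:} The server applies the winsorized mean \WMHD{} of \citet{levy} to the uploads, with radius $b_p$ and privacy budget $\eps'$ per coordinate (Appendix~\ref{app:dp}). It broadcasts the result $\hat\theta^{p+1}$.

\head{Greedy play:} Throughout phase $p+1$, each client picks an arm maximizing $\phi(c_{i,t},a)^\top\hat\theta^{p+1}$.

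\subsection{Regret Analysis}

\begin{theorem}\label{thm:upper}
Let $\beta,\delta\in(0,1)$ and $\eps\le8\log(2/\delta)$, and suppose that
\begin{equation}\label{eq:budget}
\frac{8(P+L)}{M}\le\eps'\le\frac{\eps}{\sqrt{8dP\log(2/\delta)}}.
\end{equation}
Then (i) \robin{} satisfies user-level $(\eps,\delta)$-CDP, and (ii) under Assumptions~\ref{asm:div} and~\ref{asm:margin}, with probability at least $1-\beta$,
\[
\Reg(M,T)=O\left(\Big(1+\frac{L^3}{M\eps'^2}\Big)\frac{C_0dLP}{\lambda_0^2}+\frac{MC_0d^2(U+L)^2}{\lambda_0^2}\right).
\]
For the largest $\eps'$, condition \eqref{eq:budget} asks that $\eps$ be at least of order $\sqrt d\log^{1.5}T/M$, up to logarithms of $d,M,1/\beta,1/\delta$, and the first term is
\begin{equation}\label{eq:rate}
\tilde O\left(\max\Big\{1,\frac{d\log T\log(1/\delta)\log^3(1/\beta)}{M\eps^2}\Big\}\frac{C_0d\log(1/\beta)\log T}{\lambda_0^2}\right).
\end{equation}
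\end{theorem}

\begin{proof}[Proof of the privacy guarantee]
Given the earlier broadcasts, a change to one record (or one history) changes one upload per block. The broadcasts are therefore computed from an adaptive composition of at most $dP$ scalar mechanisms, each $(\eps',0)$-DP. By Lemma~\ref{lem:comp} and \eqref{eq:budget}, they are $(\bar\eps,\delta)$-DP with $\bar\eps\le\eps^2/(16\log(2/\delta))+\eps/2\le\eps$.
\end{proof}

\noindent\emph{Outline of the regret bound.} Call a round \emph{easy} if its gap exceeds $\gamma=\lambda_0/(4C_0)$. Optimal play would add $\lambda_0I$ per round to the expected Gram matrix. We give up a quarter of this by keeping only the easy rounds, a quarter to the sampling error of the contexts, and a quarter to mistakes on easy rounds. The remaining quarter makes the next broadcast accurate to within $\gamma/2$, so the next phase makes no mistake on an easy round. Appendix~\ref{app:upper} gives the full proof.

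\begin{remark}
The rate \eqref{eq:rate} is that of \citet[Theorem 3.3]{huang}. Our statement makes three points explicit.
\begin{enumerate}
\item The second term is a start-up cost that grows with $T$ only through $\log\log T$. Their proof has a corresponding term, $M$ times the length of the last initialization phase, which their statement omits. Ours is no larger up to logarithms. Some such term is necessary, because the first round can already cost $\Omega(M)$.
\item Their composition step requires $\eps<\sqrt{6\log(2/\delta)}$, which implies our upper limit on $\eps$.
\item Their pseudocode divides the budget twice and arrives at $\eps'=\eps/(6\sqrt{dP\log(2/\delta)\log(2P/\delta)})$. Theorem~\ref{thm:upper} covers this value, at the price of a factor $\log(2P/\delta)$ in the privacy term. The largest value in \eqref{eq:budget} gives the single $\log(1/\delta)$ that they state.
\end{enumerate}
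\end{remark}

\section{Lower Bounds under CDP Constraint}

In this section and the next, $d\ge2$ and $0<\eps\le1$. Each bound concerns the worst-case expected regret over a family of instances that differ only in $\theta^*$. All these instances satisfy Assumption~\ref{asm:div} with $\lambda_0=1/(4d)$. In bounds involving $C_0$, they also satisfy Assumption~\ref{asm:margin} with any prescribed $C_0\ge\sqrt d$, which is the range of the original construction up to constants.

\begin{definition}
An algorithm is \emph{almost memoryless} if, for $t>T/2$, the arm $a_{i,t}$ depends only on $c_{i,t}$, $\xi_{i,t}$ and $q_{\le t}$.
\end{definition}

For large $T$, this includes the algorithms of \citet[Definition 4.1]{huang}, which stop using the local history after $o(T)$ rounds.

\begin{theorem}\label{thm:memoryless}
Let $\delta\le1/(M\sqrt T)$, $T\ge(C_0^2d)^2$ and $T/\log T\ge C_0^2d/(M\eps)^2$. Every almost-memoryless $(\eps,\delta)$-CDP algorithm has regret
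\[
\Omega\left(\max\Big\{1,\frac1{M\eps^2}\Big\}C_0d\log T+\frac{e^{-M\eps}MT}{C_0}\right).
\]
\end{theorem}

\begin{theorem}\label{thm:cdp}
Let $\delta\le1/M$. If $T\ge(C_0^2d)^2$, every $(\eps,\delta)$-CDP algorithm has regret
\[
\Omega\left(\min\Big\{M,\max\Big\{1,\frac1{M\eps^2}\Big\}\Big\}C_0d\log T\right).
\]
If $T\ge d^2$ and no margin constant is prescribed, the bound is
\[
\Omega\left(\min\big\{M,\max\{\sqrt M,1/\eps\}\big\}\sqrt{dT}\right).
\]
\end{theorem}

\begin{remark}
These are Theorems 4.2 and 4.5 of \citet{huang}, with the implicit requirement that $T$ be large written out. Theorem~\ref{thm:cdp} also relaxes their condition $\delta=\tilde O(1/(M\sqrt T))$. They print the linear term as $e^{-M\eps}C_0MT$. Their calculation gives the factor $1/C_0$, and the factor $C_0$ cannot hold uniformly, since regret never exceeds $2MT$.
\end{remark}

The following lemma takes the place of the fingerprinting argument. It is a version of the contraction inequalities of \citet{duchi} and \citet{barber}.

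\begin{lemma}[Changing one client]\label{lem:one}
Consider a randomized map that is $(\eps,\delta)$-DP when any two inputs count as neighbors. Let $\Pb,\Pb'$ be its output laws under input laws $\mu,\mu'$ with $\TV(\mu,\mu')\le\tau$. Then every measurable $g$ with $|g|\le1$ satisfies
\[
|\Eb_{\Pb}g-\Eb_{\Pb'}g|\le4\tau\big(\eps\,\Eb_{\Pb}|g|+\delta\big).
\]
In particular, $\TV(\Pb,\Pb')\le4\tau(\eps+\delta)$.
\end{lemma}

\begin{proof}
Write $\mu-\mu'=\tau_0(\pi-\pi')$, where $\pi,\pi'$ are probability measures and $\tau_0\le\tau$. Then $\Pb-\Pb'=\tau_0(\Qb-\Qb')$, where $\Qb,\Qb'$ are the output laws under $\pi,\pi'$. The DP inequality survives averaging over inputs and integration over level sets. So for $0\le f\le1$, both $\Eb_{\Qb}f$ and $\Eb_{\Qb'}f$ lie between $(1-\eps)\Eb_{\Pb}f-\delta$ and $(1+2\eps)\Eb_{\Pb}f+\delta$. They therefore differ by at most $3\eps\Eb_{\Pb}f+2\delta$. Apply this to the positive and negative parts of $g$.
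\end{proof}

\noindent\emph{Outline of the lower bounds.} Shifting one coordinate of $\theta^*$ by about $h$ moves the first $t$ entries of a record by $\tau=h\sqrt{t/d}$ in total variation. By Lemma~\ref{lem:one}, it moves everything a client knows by $O(\tau(1+M\eps))$. While this is small, the client often errs on gaps below $h$, at a cost of order $C_0h^2$ per round. Appendix~\ref{app:cdp} gives the full proofs.

\section{Lower Bounds under LDP Constraint}

\begin{definition}[User-level LDP]
A federated algorithm satisfies $(\eps,\delta)$-LDP if the map from the records to the \emph{transcript} of all uploads and broadcasts is $(\eps,\delta)$-DP.
\end{definition}

This includes the non-interactive case analyzed by \citet{huang}, in which each client's uploads are a DP function of its own record.

\begin{theorem}\label{thm:ldp}
Let $0\le\delta\le1/M$. If $T\ge(C_0^2d)^2$, every $(\eps,\delta)$-LDP algorithm has regret
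\[
\Omega\big(\min\{M,1/\eps^2\}\,C_0d\log T\big).
\]
If $T\ge d^2$ and no margin constant is prescribed, the bound is $\Omega\big(\min\{M,\sqrt M/\eps\}\sqrt{dT}\big)$.
\end{theorem}

\begin{remark}
\citet{huang} prove these rates for $\delta=0$. For $\delta>0$ they prove them with $\sqrt\eps$ in place of $\eps$, and a footnote of theirs suggests a route to the stronger rates through shuffling. The proof in Appendix~\ref{app:ldp} is direct.
\end{remark}

\section{Related Work}

\textbf{Private and Federated Bandits.} The model, the algorithm and the theorems reproved here are due to \citet{huang}, and we know of no other proof of them. Privacy for a single round of data is studied by \citet{shariff} and recently by \citet{luu}, and in the federated setting by \citet{dubey} and \citet{zhou}. For the difference between fixed and adaptively chosen input streams, see \citet{jain} and \citet{bgw}.

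\head{Margin Conditions.} Extracting an independent subsample from rounds with a large gap is an idea from the forced-sampling analyses of \citet{gz13} and \citet{bastani}. \citet{papini} count the large-gap mistakes of LinUCB through its regret. \citet{huang} use both ideas inside expectations, whereas we use them along each sample path. We keep their induction between estimation error and Gram matrices; \citet{lee} use a related induction for sparse bandits. Our hard instance is a $d$-dimensional form of Woodroofe's one-armed bandit, whose minimax regret was studied by \citet{gz09}.

\head{User-level DP and Private Testing.} Appendix~\ref{app:dp} follows \citet{levy} and is included for completeness. Two-point lower bounds under central DP appear in \citet{barber} and \citet{acharya}, and \citet{liu} use related couplings at the user level. Analyzing an interactive protocol one participant at a time goes back to \citet{braverman}, and \citet{joseph} use it for fully interactive LDP testing. Our contribution on this side is to show that such elementary tests give all the regret bounds above.

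\section{Conclusions}
The near-optimality of \robin{} follows from a count of mistakes on easy rounds and a bound on the effect of one client on a binary test. As in the original result, the upper and lower bounds match in $M$ and $\eps$ up to logarithms and the start-up cost. We have not closed the gaps in $d$, $\lambda_0$ and $\log T$.

\appendix

\section{The DP Algorithm}\label{app:dp}

Given $M$ vectors and a radius $b$, \WMHD{} sets $w=10b\sqrt{\log(dM/\beta')/d}$ and rotates the vectors by $FS$. Here $S$ is a diagonal matrix of independent uniform signs, and $F$ is orthogonal with entries of size at most $\sqrt{2/d}$. One may use a normalized Hadamard matrix, as in the original, or the discrete cosine matrix, which exists for every $d$. The algorithm then treats the $M$ values in each coordinate as follows, and finally rotates back.
\begin{enumerate}
\item Cover $[-\sqrt d,\sqrt d]$ by $\lceil\sqrt d/w\rceil$ consecutive bins of length $2w$, and assign each value to the nearest midpoint. The \emph{cost} of a midpoint $z$ is the larger of the numbers of values assigned strictly below and strictly above it. Draw $z$ with probability proportional to $\exp(-\eps'\,\mathrm{cost}(z)/4)$.
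\item Clip the values to $[z-2w,z+2w]$, average them, and add Laplace noise of scale $8w/(M\eps')$.
\end{enumerate}
These are an exponential mechanism with sensitivity $1$ and a Laplace mechanism with sensitivity $4w/M$. Each is $(\eps'/2,0)$-DP, so each coordinate is $(\eps',0)$-DP.

\begin{lemma}\label{lem:wmhd}
Assume \eqref{eq:budget}, and put $\nu=80L^{3/2}/(M\eps')\le10\sqrt L$. If $b=b_p$ with $p\le P$ and all inputs lie within $b$ of $\theta^*$, then with probability at least $1-3\beta'$ the output is within $\nu b$ of their mean.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:azuma} to the signs, with $\sum s_k^2\le2b^2/d$ and $y=6\log(dM/\beta')$. Except with probability $\beta'$, every rotated value lies within $w/2$ of the corresponding coordinate of $FS\theta^*$.

The values in one coordinate then lie in an interval of length $w$ centered in $[-1,1]$. They are assigned to one bin or two adjacent bins, each of which meets this interval. If the midpoint of such a bin is drawn, nothing is clipped. One of these midpoints has cost at most $M/2$. All remaining midpoints have cost $M$, and there are at most $\sqrt d/w\le d/b\le e^P$ of them, because $c_1\ge d$. So clipping occurs in some coordinate with probability at most $de^{P-M\eps'/8}\le de^{-L}\le\beta'$.

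Finally, except with probability $de^{-L}\le\beta'$, every Laplace variable has size at most $8wL/(M\eps')$. The noise vector then has norm at most $\nu b$.
\end{proof}

\section{Proof of the Regret Upper Bound}\label{app:upper}

Recall that a round is easy if $\Delta_{i,t}>\gamma=\lambda_0/(4C_0)$. Let $R=O((dU+L)\sqrt{n_U})$ be the LinUCB bound of Lemma~\ref{lem:ucb} for $n_U$ rounds. For $K$ large, \eqref{eq:U} gives, for all $p\ge U$,
\begin{equation}\label{eq:three}
2d\sqrt{n_pL}\le\lambda_0n_p/4,\qquad R\le\gamma\lambda_0n_U/4,\qquad 2(1+\nu)b_p\le\gamma .
\end{equation}
Except with probability $Me^{-L}\le\beta'$, every client has regret at most $R$ in $B_U$. For each $U\le p<P$ we will discard further events of total probability at most $7\beta'$. The overall failure probability is thus at most $8P\beta'\le\beta$.

\head{Step 1: Few Mistakes Give a Large Gram Matrix.}
Let
\[
W_{i,p}=\sum_{t\in B_p}x^*_{i,t}x^{*\top}_{i,t}\,\mathbf 1\{\Delta_{i,t}>\gamma\}.
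\]
This is a sum of independent matrices and does not involve the algorithm. The two assumptions give $\Eb W_{i,p}\succeq(\lambda_0-C_0\gamma)n_pI=\frac34\lambda_0n_pI$. By Lemma~\ref{lem:azuma}, except with probability $2Md^2e^{-2L}\le\beta'$, every entry of every $W_{i,p}-\Eb W_{i,p}$ has size at most $2\sqrt{n_pL}$. The spectral norm is at most $d$ times this, so \eqref{eq:three} gives $W_{i,p}\succeq\frac12\lambda_0n_pI$.

Call $B_p$ \emph{good} if each client misses the best arm in at most $\lambda_0n_p/4$ of its easy rounds. Every other term of $W_{i,p}$ also occurs in $V_{i,p}$, so a good block satisfies
\begin{equation}\label{eq:gram}
V_{i,p}\succeq W_{i,p}-\tfrac14\lambda_0n_pI\succeq\tfrac14\lambda_0n_pI\qquad\text{for all }i.
\end{equation}

\head{Step 2: A Large Gram Matrix Gives an Accurate Broadcast.}
Under \eqref{eq:gram}, we have $\tilde\theta_{i,p}-\theta^*=V_{i,p}^{-1}\sum_{t\in B_p}x_{i,t}\eta_{i,t}$. Each $x_{i,t}$ is chosen before its noise is seen, so Lemma~\ref{lem:azuma} applies to each coordinate of the sum, in $B_U$ as well. Except with probability $2dMe^{-L}$, all $M$ sums have norm at most $\sqrt{2dn_pL}$. Hence
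\[
\|\tilde\theta_{i,p}-\theta^*\|\le c_1/\sqrt{n_p}\le b_p\qquad\text{for all }i.
\]
For $p>U$, condition on the past and on all contexts of the phase, which fixes its arms. The mean error $\sum_{i,t}M^{-1}V_{i,p}^{-1}x_{i,t}\eta_{i,t}$ then combines $Mn_p$ independent noises with fixed coefficients of norm at most $4/(M\lambda_0n_p)$. By the same lemma, its norm is at most $b_p/\sqrt M$ except with probability $2de^{-L}$.

These two failure probabilities add up to $2\beta'$. Discarding another $3\beta'$ for Lemma~\ref{lem:wmhd}, we find that a good block $B_p$ yields
\begin{equation}\label{eq:acc}
2\|\hat\theta^{p+1}-\theta^*\|\le h_p\le\gamma,\qquad\text{where }h_U=\gamma\text{ and }h_p=2(M^{-1/2}+\nu)b_p\text{ for }p>U.
\end{equation}

\head{Step 3: Count the Mistakes.}
A mistake on an easy round costs more than $\gamma$, so $B_U$ is good by \eqref{eq:three}. If $B_p$ is good, then \eqref{eq:acc} and the greedy rule bound every loss in phase $p+1$:
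\[
(x^*_{i,t}-x_{i,t})^\top\theta^*\le(x^*_{i,t}-x_{i,t})^\top(\theta^*-\hat\theta^{p+1})\le h_p\le\gamma .
\]
Thus phase $p+1$ has no mistake on an easy round, and by induction all blocks are good.

The same display bounds the regret of phase $p+1$ by $h_pN_p$, where $N_p$ counts the pairs $(i,t)$ in that phase with $\Delta_{i,t}\le h_p$. Since $h_p$ is deterministic, $N_p$ is a sum of independent indicators. It satisfies $\Eb N_p\le C_0h_pM2^{p+1}$ and $\Eb e^{N_p}\le e^{2\Eb N_p}$. By Markov's inequality, $N_p\le2\Eb N_p+L$ except with probability $e^{-L}\le\beta'$. Using $h_p\le1$, we get
\begin{align*}
\Reg(M,T)&\le MR+\sum_{U\le p<P}\big(4C_0M2^ph_p^2+L\big)\\
&\le2M\gamma\lambda_02^U+32PC_0c_1^2(1+M\nu^2)+PL .
\end{align*}
The minimality of $U$ gives $\gamma\lambda_02^U=O(C_0d^2(U+L)^2/\lambda_0^2)$. Substituting $c_1$ and $\nu$ proves Theorem~\ref{thm:upper}(ii). \qed

\section{Proof of the Lower Bounds under CDP Constraint}\label{app:cdp}

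\subsection{The Hard Instance}
Fix $0<r\le1/\sqrt d$. Draw $\theta_1^*,\dots,\theta^*_{d-1}$ independently and uniformly from $[-r/2,r/2]$, and set $\theta^*_d=1/\sqrt2$. A context is a uniform pair $(s,u)\in[d]\times[-r,r]$. Arm $1$ has feature $e_s$ and mean $\theta^*_s$. Arm $2$ has feature $\sqrt2\,ue_d$ and mean $u$.

All norms are at most $1$. For every $s$, arm $1$ is best with probability at least $1/4$, so Assumption~\ref{asm:div} holds with $\lambda_0=1/(4d)$. The gap is $|\theta^*_s-u|$, so Assumption~\ref{asm:margin} holds with $C_0=1/r$. It suffices to bound the regret averaged over $\theta^*$.

\head{Step 1: Write the Loss as an Integral of Testing Errors.}
Fix a client $i$ and a round $t$. Take a context $(s,u)$ with $s<d$ and $|u|\le r/4$, and a number $0<h\le r/4$. Let $\theta^+$ and $\theta^-$ have $s$th coordinates $u+h$ and $u-h$ and agree elsewhere. Feed this context to the client in round $t$, and define
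\[
\mathrm{err}=\Pb_{\theta^+}(a_{i,t}=2)+\Pb_{\theta^-}(a_{i,t}=1).
\]
Either mistake costs $h$. We have $\Pb(s<d)\ge1/2$, and $(u,\theta^*_s)$ has density $1/(2r^2)$. So if $\bar h\le r/4$ and $\mathrm{err}\ge\omega$ for all such tests with $h\le\bar h$, the expected loss of the round is at least
\begin{equation}\label{eq:loss}
\frac12\cdot\frac1{2r^2}\int_{-r/4}^{r/4}\int_0^{\bar h}\omega h\,dh\,du=\frac{\omega\bar h^2}{16r}.
\end{equation}

From now on, records are cut off before round $t$. Let $\mu_\pm$ be the law of one record under $\theta^\pm$. The two laws differ only in rounds with index $s$, where one Gaussian mean moves by $2h$. With $\tau=h\sqrt{t/d}$, this and Pinsker's inequality give
\begin{equation}\label{eq:tau}
\KL(\mu_+,\mu_-)=2(t-1)h^2/d\le2\tau^2,\qquad\TV(\mu_+,\mu_-)\le\tau .
\end{equation}
Apart from the current context and seed, the client acts on its \emph{view} $(D_i,q_{\le t})$. If $v$ is the total variation distance between the laws of the view under $\theta^+$ and $\theta^-$, then $\mathrm{err}\ge1-v$.

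\head{Step 2: Sum over the Rounds.}

\begin{lemma}\label{lem:sum}
Let $m\ge1$, and suppose that $v\le1/2$ whenever $\tau\le1/(50\sqrt m)$. For $r=1/C_0$ and $T\ge(C_0^2d)^2$, the expected regret is $\Omega((M/m)C_0d\log T)$. For $r=\sqrt{d/(mT)}$ and $T\ge d^2$, it is $\Omega(M\sqrt{dT/m})$.
\end{lemma}

\begin{proof}
In both cases $r\le1/\sqrt d$. By \eqref{eq:loss} with $\omega=1/2$,
\[
\Eb\,\Reg(M,T)\ge\frac M{32r}\sum_{t=1}^T\min\Big\{\frac{r^2}{16},\frac d{2500\,mt}\Big\}.
\]
In the first case, the second entry is the smaller for $t\ge\sqrt T$, and $\sum_{\sqrt T\le t\le T}1/t=\Omega(\log T)$. In the second case, every term is at least $r^2/2500$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cdp}}
Switch the laws of the records from $\mu_+$ to $\mu_-$ one at a time. Switching client $i$ moves the view by at most $\tau$. For $j\ne i$, condition on all records except $D_j$. The view is then an $(\eps,\delta)$-DP function of $D_j$, so by Lemma~\ref{lem:one} the switch moves it by at most $4\tau(\eps+\delta)$. Since $M\delta\le1$,
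\[
v\le\tau+4M\tau(\eps+\delta)\le(5+4M\eps)\tau .
\]
Pinsker's inequality for all $M$ records together, with \eqref{eq:tau}, also gives $v\le\sqrt M\tau$. Hence $v\le9\sqrt m\,\tau$ for $m=\min\{M,\max\{1,M^2\eps^2\}\}$, and Lemma~\ref{lem:sum} gives both bounds. \qed

\subsection{Proof of Theorem~\ref{thm:memoryless}}
Take $r=1/C_0$ and put $z=e^{-M\eps/2}$. For $t>T/2$, the arm chosen in a given context is an $(\eps,\delta)$-DP function of all the records. Let $\Pb_0$ be its law when $\lfloor M/2\rfloor$ records come from $\mu_+$ and the rest from $\mu_-$. Apply the DP inequality once for each record switched on the way from $\Pb_0$ to $\Pb_{\theta^+}$ and to $\Pb_{\theta^-}$. This gives, for every $h$,
\[
\mathrm{err}\ge e^{-\lceil M/2\rceil\eps}\big(\Pb_0(a_{i,t}=2)+\Pb_0(a_{i,t}=1)\big)-M\delta\ge z/2-M\delta .
\]
If $M\delta\le z/4$, then \eqref{eq:loss} with $\bar h=r/4$ gives regret $\Omega(zMTr)$. Otherwise $z^2T<16$, and the first round, in which $\mathrm{err}=1$, gives $\Omega(Mr)$. In both cases the regret is $\Omega(z^2MTr)$, which is the second term of the theorem.

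If $M\eps\ge1$, the first term follows from Theorem~\ref{thm:cdp}. If $M\eps<1$, the condition on $T/\log T$ makes the first term at most $MT/C_0$, which is at most $e$ times the second. \qed

\section{Proof of the Lower Bounds under LDP Constraint}\label{app:ldp}

We verify the hypothesis of Lemma~\ref{lem:sum} for $m=\max\{1,M\eps^2\}$. Let $\tau\le1/(50\sqrt m)$. Switch the law of $D_i$ first, at a cost of $\tau$, and then condition on $D_i$. Consider three laws of the transcript up to $q_t$:
\begin{itemize}
\item under $\Pb$, all other records come from $\mu_+$;
\item under $\bar\Pb$, they all come from $(\mu_++\mu_-)/2$;
\item under $\Pb_j$, record $j$ comes from $\mu_-$ and the rest come from $\mu_+$.
\end{itemize}

\head{Step 1: Separate the Clients.}
The records and channels are independent, and each upload uses only its sender's data and the earlier messages. By Bayes' rule, the conditional law of client $j$'s next upload, given the transcript so far, depends on the law of $D_j$ and on that of no other record. The conditional law of a broadcast depends on none of them. Expand both sides of the following identity by the chain rule. The terms belonging to client $j$ on the left are exactly the nonzero terms of the $j$th summand on the right, so
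\begin{equation}\label{eq:add}
\KL(\Pb,\bar\Pb)=\sum_{j\ne i}\KL\Big(\Pb,\frac{\Pb+\Pb_j}2\Big).
\end{equation}

\head{Step 2: Bound One Client.}
Let $f,f_j$ be the densities of $\Pb,\Pb_j$ with respect to their sum. Put $g=(f-f_j)/(f+f_j)$ and $\kappa=\Eb_{\Pb}g$. The $j$th summand in \eqref{eq:add} is $\Eb_{\Pb}\log(1+g)\le\kappa$. Since $\int g(f+f_j)=0$,
\[
2\kappa=\Eb_{\Pb}g-\Eb_{\Pb_j}g=\int g^2(f+f_j)\ge(\Eb_{\Pb}|g|)^2 .
\]
The transcript is an $(\eps,\delta)$-DP function of $D_j$, so Lemma~\ref{lem:one} gives
\[
2\kappa\le4\tau\big(\eps\sqrt{2\kappa}+\delta\big)\le\kappa+8\tau^2\eps^2+4\tau\delta .
\]
Therefore $\KL(\Pb,\bar\Pb)\le8M\eps^2\tau^2+4\tau<0.084$, and $\TV(\Pb,\bar\Pb)<0.21$ by Pinsker's inequality. The same holds with $\mu_+$ and $\mu_-$ exchanged, which leaves $\bar\Pb$ unchanged. Thus $v\le\tau+0.42<1/2$, and Lemma~\ref{lem:sum} proves Theorem~\ref{thm:ldp}. \qed

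\section{Auxiliary Lemmas}\label{app:aux}

\begin{lemma}[Azuma--Hoeffding]\label{lem:azuma}
Let $s_1,\dots,s_n$ be constants. Suppose that, given the past, each $Z_k$ has mean zero and either lies in an interval of length $2s_k$ or is Gaussian with variance at most $s_k^2$. Then for $y>0$,
\[
\Pb\Big(\Big|\sum_kZ_k\Big|>\sqrt{2y\textstyle\sum_ks_k^2}\Big)\le2e^{-y}.
\]
\end{lemma}

\begin{lemma}[Composition; \citealp{bun}]\label{lem:comp}
For every $\delta\in(0,1)$, an adaptive composition of $k$ mechanisms, each $(\eps',0)$-DP, is $\big(k\eps'^2/2+\eps'\sqrt{2k\log(1/\delta)},\,\delta\big)$-DP.
\end{lemma}

\begin{lemma}[LinUCB; \citealp{abbasi}]\label{lem:ucb}
Let $\alpha=1+\sqrt{2L+d\log(1+n)}$. Suppose that a single client always picks an available feature $x$ maximizing
\[
x^\top(I+V)^{-1}Y+\alpha\sqrt{x^\top(I+V)^{-1}x},
\]
where $V=\sum x_tx_t^\top$ and $Y=\sum x_tr_t$ are summed over its earlier rounds. With probability at least $1-e^{-L}$, its total loss in $n$ rounds is at most $2\alpha\sqrt{2nd\log(1+n)}$.
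\end{lemma}

\end{document}
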